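# Norm-induced Cuts: Correctness from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the norm-induced cutting method of Göß, Martin, Pokutta, and Sharma, which minimizes a continuous function over a compact set under a vector-valued Lipschitz constraint. Their main theorem says that, on a feasible problem, the method either returns a global minimizer or generates a sequence whose accumulation points are global minimizers. We give a shorter proof under the same hypotheses. It rests on one inequality: the radius of a cut is a 1-Lipschitz function of its center. At a feasible point, this inequality is the cut itself. At an accumulation point, it forces the radius to vanish. Finite termination on infeasible problems follows from the same lines.

**Keywords.** Global optimization, Lipschitz constraints, outer approximation, convergence.

## 1. Introduction

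We study the optimization problem

$$
\min_x\ f(x)\quad\text{s.t.}\quad r(x)\le 0,\quad x\in\Omega. \tag{P}
$$

Here, $\Omega$ is a non-empty compact subset of a normed space, $f:\Omega\to\mathbb R$ is continuous, and the constraint is read component by component. The function $r:\Omega\to\mathbb R^m$ satisfies

$$
\|r(x)-r(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\Omega,
$$

with a known constant $L>0$. As in [3], the norm on $\mathbb R^m$ is *monotone*, i.e., $\|u\|\le\|v\|$ whenever $|u_p|\le|v_p|$ for all $p$. Of the norm on the domain, we use only that $\|x-y\|$ is a metric. Hence, the underlying field plays no role, and mixed-integer domains are included.

Göß, Martin, Pokutta, and Sharma [3] solve (P) by the *norm-induced cutting method* (NIC). It drops the constraint on $r$ and removes a ball around each infeasible point that it encounters. Their main result is the correctness of this method, stated for feasibility in [3, Theorem 3.4] and for global optimality in [3, Theorem 3.6].

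### 1.1. Contribution

A correctness proof has to show that the cuts keep every feasible point and that the iterates cannot accumulate at an infeasible one. In [3], these two facts have separate arguments. The first is an estimate over the violated components of $r$, and the second is a continuity argument by contradiction.

Our contribution is (i) to obtain both facts by substitution into a single inequality with a one-line proof, which yields both theorems in full, see Section 3. (ii) We note that the same argument gives finite termination for infeasible problems, without packing or covering numbers, see Section 4. The method is recalled in Section 2. No result from the literature is used in the proofs.

The theorems are due to [3], and the original proofs are already elementary. What we add is a shorter route, built from the classical ideas credited below.

### 1.2. Related Work

#### 1.2.1. Lipschitz Optimization

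Bounding a Lipschitz function by cones at the evaluated points goes back to Piyavskii [7]. For a Lipschitz term in the objective, convergence results are given by Mayne and Polak [6] and by Ahmed, Cabral, and da Costa [1], see [9, Section 2.3.1] for a summary. In that scalar setting, it is familiar that the Lipschitz inequality makes a cone both a valid bound and a nearly tight one close to its apex. We carry this double use over to the radius of a cut for vector-valued constraints.

Excluding balls around evaluated points also underlies the relief indicator method of Thach and Tuy [10]. The closest predecessor of NIC is due to Schmidt, Sirvent, and Wollner [8]. They treat scalar constraints in the maximum norm and prove finite termination with approximate solutions. In the generality of (P), the only proof known to us is the one in [3].

#### 1.2.2. Outer Approximation

The idea of testing a later iterate against the cut of an earlier one, with both near an accumulation point, appears in Kelley's analysis of the cutting-plane method [5]. It is used in [3] and here, as is the standard observation that relaxations give lower bounds.

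Abstract convergence theorems of this kind are given by Eaves and Zangwill [2] and by Horst and Tuy [4, Chapter II]. They assume that the cuts are valid and that they behave well under limits. Applying such a theorem to NIC thus leaves both properties to be verified, in addition to the proof of the abstract result.

## 2. Norm-induced Cut Method

In this section, we recall the method of [3]. It is convenient to regard the radius of a cut as a function on all of $\Omega$, including the feasible points.

**Definition 2.1.** Write $t_+=\max(t,0)$ for $t\in\mathbb R$, and apply this operation to vectors component-wise. The *radius* at $y\in\Omega$ is

$$
\rho(y):=\frac{\|r(y)_+\|}{L}.
$$

The *norm-induced cut in $y$* is the condition $\rho(y)\le\|x-y\|$ on $x\in\Omega$.

Since $r(x)\le0$ means $r(x)_+=0$, the feasible set of (P) is

$$
Q=\{x\in\Omega\mid\rho(x)=0\}.
$$

**Definition 2.2.** Given $x^0,\dots,x^{k-1}\in\Omega$, the *$k$th relaxed set* is

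$$
Q_k:=\{x\in\Omega\mid \rho(x^i)\le\|x-x^i\|\text{ for all }0\le i<k\}.
$$

In particular, $Q_0=\Omega$. We denote the problem of minimizing $f$ over $Q_k$ by $(\mathrm P_k)$.

> **Norm-induced Cutting Method (NIC).** For $k=0,1,2,\dots$:
>
> 1. If $Q_k=\emptyset$, stop and report that (P) is infeasible.
> 2. Obtain a point $x^k\in Q_k$ from an oracle for $(\mathrm P_k)$.
> 3. If $r(x^k)\le0$, stop and return $x^k$.

Unless stated otherwise, the oracle may return any point of $Q_k$. By an *accumulation point* of the iterates, we mean the limit of a convergent subsequence.

## 3. Convergence and Optimality Results

We first prove the inequality for the radius. Afterwards, we derive feasibility and then optimality of the output.

**Lemma 3.1.** *For all $x,y\in\Omega$,*

$$
\rho(x)\le\rho(y)+\|x-y\|. \tag{1}
$$

*Proof.* Real numbers satisfy $|s_+-t_+|\le|s-t|$. Hence, the triangle inequality, monotonicity, and the Lipschitz condition give, in this order,

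$$
L\rho(x)-L\rho(y)\le\|r(x)_+-r(y)_+\|\le\|r(x)-r(y)\|\le L\|x-y\|. \qquad\square
$$

The feasibility theorem follows by applying (1) twice.

**Theorem 3.2** ([3, Theorem 3.4]). *Suppose that $Q\neq\emptyset$. Then one of the following holds.*

a) *NIC stops in step 3 and returns a point of $Q$.*

b) *NIC generates an infinite sequence. This sequence has an accumulation point, and each of its accumulation points lies in $Q$.*

*Proof.* For $y\in Q$ and $x=x^i$, inequality (1) reads $\rho(x^i)\le\|x^i-y\|$, which is the cut in $x^i$. Thus,

$$
Q\subseteq Q_k\qquad\text{in every iteration }k, \tag{2}
$$

and NIC never stops in step 1. If it stops in step 3, we have a).

Otherwise, the sequence is infinite and has an accumulation point, because $\Omega$ is compact. Let $x^*\in\Omega$ be any accumulation point. Given $\varepsilon>0$, choose $i<j$ with $x^i$ and $x^j$ at distance less than $\varepsilon$ from $x^*$. By (1), and since $x^j$ satisfies the cut in $x^i$,

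$$
\rho(x^*)\le\rho(x^i)+\|x^*-x^i\|\le\|x^j-x^i\|+\|x^*-x^i\|<3\varepsilon. \tag{3}
$$

Hence $\rho(x^*)=0$, i.e., $x^*\in Q$. $\square$

With a global oracle, we obtain the main theorem.

**Theorem 3.3** ([3, Theorem 3.6]). *Suppose that $Q\ne\emptyset$ and that each $x^k$ is a global minimizer of $(\mathrm P_k)$. Then one of the following holds.*

a) *NIC stops in step 3 and returns a global minimizer of (P).*

b) *NIC generates an infinite sequence. This sequence has an accumulation point, and each of its accumulation points is a global minimizer of (P).*

*Proof.* Apply Theorem 3.2, and let $x^*\in Q$ be the returned point or any accumulation point. For each $y\in Q$, inclusion (2) gives $f(x^k)\le f(y)$ for all $k$. As $f$ is continuous, $f(x^*)\le f(y)$. $\square$

This completes the proof of correctness. The following remarks compare it with the original and cover variants discussed in [3].

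**Remark 3.4.** The steps of the two proofs correspond as follows.

| Claim | Argument in [3] | Argument here |
|---|---|---|
| The cuts keep $Q$. | Index sets of non-negative components, an auxiliary truncated vector, and two uses of monotonicity | (1) with $y\in Q$ |
| Accumulation points are feasible. | Continuity of the violation, then a contradiction using two index thresholds along a subsequence | (1) with $x=x^*$ |
| The output is optimal. | Attainment of the minimum over $Q$, then two-sided estimates in each of two cases | One comparison with an arbitrary $y\in Q$ |

The only cost of the right-hand column is the line proving Lemma 3.1. Moreover, estimate (3) is explicit and holds for any point of $\Omega$ that has two iterates at distance less than $\varepsilon$. Thus, NIC visits the open ball of radius $\rho(z)/3$ around an infeasible point $z\in\Omega$ at most once.

**Remark 3.5.** The argument also applies when finer Lipschitz information is available.

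Suppose first that $r$ consists of blocks $r_p$ with constants $L_p$, each with respect to a monotone norm, and that the cuts use the radius $\max_p\|r_p(\cdot)_+\|/L_p$, as in [3, Remark 3.7]. Each term satisfies (1), hence so does the maximum. Its zero set is again $Q$, so both proofs hold unchanged.

Suppose next that the cut in $x^i$ uses a constant $0<L_i\le L$ with $\|r(x^i)-r(y)\|\le L_i\|x^i-y\|$ for all $y\in\Omega$, as in [3, Remark 3.5]. The proof of Lemma 3.1 then gives $\|r(x^i)_+\|\le L_i\|x^i-y\|$ for $y\in Q$, so (2) remains true. The new cuts imply the original ones, so (3) remains true as well.

**Remark 3.6.** If the oracle finds only local minimizers, a point $x^k$ returned in step 3 is a local minimizer of (P), as is also shown in [3]. Indeed, $x^k\in Q$ minimizes $f$ over $U\cap Q_k$ for some neighborhood $U$ of $x^k$, and this set contains $U\cap Q$ by (2).

## 4. Termination for Infeasible Problems

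In [3, Section 4.1], the case $Q=\emptyset$ is treated through the minimal violation and packing numbers, which also yields iteration bounds. Finite termination itself is already contained in the proof above.

**Corollary 4.1.** *NIC stops in step 1 after finitely many iterations if and only if $Q=\emptyset$.*

*Proof.* If some $Q_k$ is empty, so is $Q$ by (2). Conversely, let $Q=\emptyset$. Then NIC cannot stop in step 3. Nor can it run forever, since the second paragraph of the proof of Theorem 3.2 does not use $Q\neq\emptyset$ and would produce a point of $Q$. $\square$

## 5. Conclusion

We have derived the correctness of NIC from the fact that the radius of its cuts is 1-Lipschitz. This one inequality shows both that the cuts are valid and that all accumulation points are feasible. Global optimality and the detection of infeasibility follow directly. Since neither the linear structure nor the dimension of the domain enters, the proofs hold on every compact metric space.
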